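# Stationary Plateaus of Two-Layer Neural Networks with Singular Inner Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a hidden neuron at a local minimum produces an affine plateau of stationary points in a wider network. Ding, Li and Sun classified its points when the inner Hessian of the split neuron is definite or indefinite. We treat the remaining cases, in which this matrix is singular semidefinite or zero. We determine exactly which subsets of the plateau can form its set of local minima. We then classify individual points under explicit nondegeneracy conditions. For a semidefinite inner Hessian, the criterion is a quartic form, and for a one-dimensional kernel it becomes a closed-form threshold on the splitting coefficients. For a zero inner Hessian, we give criteria of every order in terms of a combinatorial "alternation number", and they are complete at every odd order. These phenomena occur for standard activations such as tanh.

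## 1 Introduction

Widening a neural network is a common way to leave a poor local minimum. The simplest widening operation is *neuron splitting* [2]. It replaces a parent neuron by $N$ daughters with the same incoming weights and divides the outgoing weight in proportions $\lambda_1,\dots,\lambda_N$. As $\lambda$ varies, a local minimum of the narrow network becomes a *stationary plateau* of the wide one. The basic question is which $\lambda$ still give local minima. We denote this set by $\mathcal M$.

The most complete answer we know of is due to Ding, Li and Sun [1], and it uses the *inner Hessian* $H$ of the parent. If $H\succ0$, then $\mathcal M$ consists of the positive vectors. If $H\prec0$, it consists of the vectors with one positive entry and all others negative. If $H$ is indefinite, it is empty. For other $H$, they locate some saddles but certify local minima only when the parent's output is locally constant. They leave open the case of a parent that is neither locally constant nor locally effective.

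**Our contributions: the plateau without a definiteness assumption.**

- We list all possible sets $\mathcal M$ for every type of inner Hessian, including the case left open in [1] (Theorem 1).
- For semidefinite $H$, we give a quartic test in every corank and a closed formula for $\mathcal M$ in corank one. The magnitudes of the $\lambda_j$ now matter, as well as their signs (Theorem 2).
- For $H=0$, we give criteria of arbitrary order. At regular minima, they classify every point when the order is odd or the input is one-dimensional (Theorem 3).
- We show that these effects occur for every non-polynomial analytic activation (Theorem 4).

## 2 Related Works

**Neuron splitting and stationary plateaus.** Fukumizu and Amari [2] proved the second-order classification for two daughters. They also separated the mean displacement of the daughters from their spread, as we do. More daughters and deeper networks are studied in [3, 4, 5], and [1] is the work closest to ours. The inner Hessian is the "splitting matrix" of the growth algorithms in [6, 7]. Saddles caused by a zero output weight appear in [8, 1], and our argument for vanishing subset sums adapts theirs. Recent work also analyzes splitting for ReLU population losses [9] and classifies critical points for the cubic activation with affine targets [10].

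**Moments of colliding atoms.** Expansions in the moments of colliding components are standard for over-fitted mixture models [11, 12]. Our regularity condition is modeled on Chen's strong identifiability [11]. The idea that solvability of a polynomial system controls the order of a singularity is central to Ho and Nguyen [12]. In our setting the weights are signed and the residual is nonzero.

**Classical tools.** That vanishing moments force sign changes is classical [13]; see [14] for its form with partial sums. For equal weights, our kurtosis estimate is the known bound on sample kurtosis [15].

## 3 Preliminaries

### 3.1 Network Settings

Let $X\in\mathbb R^{d\times n}$ hold the inputs and $y\in\mathbb R^n$ the labels, and put $\phi(w)=\sigma(X^\top w)$. A network with parameters $\theta=(v_i,w_i)_i$ has prediction and loss
$$\hat y=\sum_iv_i\phi(w_i),\qquad L(\theta)=\tfrac12\|\hat y-y\|^2 .$$
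We take $\sigma\in C^\infty$; the necessity part of Theorem 1 uses only $C^2$. A *saddle* is a stationary point that is not a local minimum. Such a point is never a local maximum [1, Lemma 1].

### 3.2 Neuron Splitting

Fix a local minimum $\underline\theta$ of a network of width $r$, with residual $\rho=\hat y-y$. We call it *nondegenerate* if the Hessian of the narrow loss is positive definite there. Let $(v,w)$ be the parent neuron. We assume $v\ne0$, since otherwise the plateau is a single point.

Fix $N\ge2$ and let $\Lambda=\{\lambda\in\mathbb R^N:\sum_j\lambda_j=1\}$. Splitting with coefficients $\lambda\in\Lambda$ replaces the parent by the neurons $(\lambda_jv,w)$. The result is stationary [1, Proposition 1], and $\mathcal M\subseteq\Lambda$ is the set of $\lambda$ for which it is a local minimum. Define
$$\psi(u)=v\big(\phi(w+u)-\phi(w)\big),\qquad g(u)=\langle\rho,\psi(u)\rangle,\qquad H=\nabla^2g(0).$$
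Stationarity gives $\langle\rho,\phi(w)\rangle=0$ and $\nabla g(0)=0$. The matrix $H$ is the inner Hessian. As in [1], the parent is *locally effective* if $g$ does not vanish identically near $0$. We use three subsets of $\Lambda$:

- $\Lambda_{\rm PD}$, where all entries are positive;
- $\Lambda_{\rm ND}$, where one entry is positive and the others are negative;
- $\Lambda_{\rm res}$, where some nonempty set of entries sums to zero.

We call points of $\Lambda_{\rm res}$ *resonant*. The first two sets contain no resonant point. We use the following result.

**Known classification** ([1, Theorem 1 and Lemma 4]). *If $H$ has a positive eigenvalue, then $\mathcal M\subseteq\Lambda_{\rm PD}$, with equality when $H\succ0$. If $H$ has a negative eigenvalue, then $\mathcal M\subseteq\Lambda_{\rm ND}$, with equality when $H\prec0$.*

### 3.3 Moments and Regularity

For $u=(u_1,\dots,u_N)\in(\mathbb R^d)^N$ and a function $f$, write
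$$m_p(\lambda,u)=\sum_j\lambda_ju_j^{\otimes p},\qquad \bar f(\lambda,u)=\sum_j\lambda_jf(u_j).$$
We call $u$ *centered* if $m_1(\lambda,u)=0$. Derivatives of $\psi$ and $g$ are always taken at $0$.

Multiply $v$ by a factor $s$ and perturb the other $r-1$ neurons. Let $\xi$ collect $s-1$ and these perturbations, and let $e(\xi)$ be the resulting change in $\hat y$. By stationarity, there are matrices $J$ and $B$ with
$$e(\xi)=J\xi+O(|\xi|^2),\qquad\langle\rho,e(\xi)\rangle=\tfrac12\xi^\top B\xi+o(|\xi|^2).$$

**Definition 1.** The point $\underline\theta$ is *$\ell$-regular* if the quadratic form
$$Q_\ell(\xi,T_1,\dots,T_\ell)=\tfrac12\Big\|J\xi+\sum_{p=1}^\ell\tfrac1{p!}D^p\psi[T_p]\Big\|^2+\tfrac12\xi^\top B\xi$$
is positive definite, where $T_p$ ranges over symmetric $p$-tensors on $\mathbb R^d$.

This holds, for example, if $B\succeq0$ and the columns of $J$, together with the derivatives $\partial^\alpha\psi$ for $1\le|\alpha|\le\ell$, are linearly independent. It implies regularity of every lower order.

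## 4 Main Results

### 4.1 The Possible Sets of Local Minima

A subset of $\Lambda$ is *symmetric* if it is invariant under permutations of the coordinates. Openness is relative to $\Lambda$.

**Theorem 1.** *Fix $N\ge2$ and a row of the table. A set $U\subseteq\Lambda$ equals $\mathcal M$ for some activation, data and local minimum of that type if and only if $U$ is as listed.*

| Parent neuron | Possible sets $\mathcal M$ |
|---|---|
| $H\succeq0$, singular, nonzero | all open symmetric subsets of $\Lambda_{\rm PD}$ |
| $H\preceq0$, singular, nonzero | all open symmetric subsets of $\Lambda_{\rm ND}$ |
| $H=0$, locally effective | all open symmetric subsets of $\Lambda\setminus\Lambda_{\rm res}$ |
| not locally effective | all open symmetric subsets of $\Lambda$ |

*Each set is realized with $\sigma\in C^\infty$, $d\le2$ and $r\le2$, at a nondegenerate minimum of positive loss.*

Together with the three cases in [1], this exhausts all parent neurons. The third row shows that $\Lambda_{\rm res}$ is exactly the set of coefficients that give a saddle for every locally effective parent. The fourth row settles the case left open in [1]: all-minimum, mixed and all-saddle plateaus all occur there.

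Within each row, our examples have the same Taylor series of $L$ at each plateau point, whatever $U$ is. A criterion based on derivatives therefore needs additional hypotheses, such as those in the next two theorems.

### 4.2 Splitting with a Semidefinite Inner Hessian

Let $H\ne0$ be semidefinite, with kernel $K\ne\{0\}$ and pseudoinverse $H^+$. Write $\Lambda_H=\Lambda_{\rm PD}$ if $H\succeq0$ and $\Lambda_H=\Lambda_{\rm ND}$ if $H\preceq0$.

Suppose that $\underline\theta$ is nondegenerate and that the cubic form $D^3g$ vanishes on $K$. For $T\in\mathrm{Sym}^2K$, define $b(T)$ by $\langle b(T),z\rangle=\frac12D^3g[T,z]$. Polarization shows that $b(T)\in K^\perp$. For $a\in K$, put
$$q(a)=\tfrac1{24}D^4g[a,a,a,a]-\tfrac12b(aa^\top)^\top H^+b(aa^\top),$$
$$P(T)=\min_{\xi,z}\Big\{Q_2(\xi,z,T)+\tfrac12\big(z+H^+b(T)\big)^\top H\big(z+H^+b(T)\big)\Big\}.\tag{1}$$
The part of (1) that is quadratic in $(\xi,z)$ is half the Hessian form of the narrow loss. Hence the minimum exists and $P$ is a quadratic form. Finally, set
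$$\Phi_\lambda(a)=\bar q(\lambda,a)+P\big(m_2(\lambda,a)\big),\qquad\gamma(\lambda)=\min\{\Phi_\lambda(a):a\in K^N\text{ centered},\ |a|=1\}.$$

**Theorem 2.** *Let $H$ be semidefinite, singular and nonzero. If $D^3g$ does not vanish on $K$, then $\mathcal M=\varnothing$. If it vanishes on $K$ and $\underline\theta$ is nondegenerate, the following hold.*

1. *A point $\lambda\in\Lambda_H$ gives a local minimum if $\gamma(\lambda)>0$ and a saddle if $\gamma(\lambda)<0$.*
2. *Let $\dim K=1$, and identify $q$ and $P$ with their coefficients along a unit vector. Unless $q=-P\ge0$, we have $\mathcal M=\{\lambda\in\Lambda_H:\gamma(\lambda)>0\}$. If $P>0$, then*
$$\mathcal M=\Big\{\lambda\in\Lambda_H:\ P-3q+\frac q{\lambda_j(1-\lambda_j)}>0\ \text{ for all }j\Big\}.\tag{2}$$
3. *If $H\succeq0$ and $\underline\theta$ is $2$-regular, then $P$ is positive definite, and $\mathcal M=\Lambda_{\rm PD}$ if and only if $q\ge0$ on $K$.*

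The borderline $\gamma=0$ is negligible for typical $q$. If $q$ is replaced by $q+c|a|^4$, this set has measure zero for all but countably many $c$ (Section 6.2).

### 4.3 Splitting with a Zero Inner Hessian

Let $\lambda$ be nonresonant. In any ordering of the $N+1$ numbers $-1,\lambda_1,\dots,\lambda_N$, the first $N$ partial sums are nonzero.

**Definition 2.** The *alternation number* $A(\lambda)$ is the largest number of sign changes in these $N$ partial sums, over all orderings.

We have $1\le A(\lambda)\le N-1$. For the lower bound, place two numbers of equal sign first and last.

Suppose that $g=g_k+O(|u|^{k+1})$, where $g_k\ne0$ is homogeneous of degree $k\ge3$. For even $k=2\ell$, let $\mathcal C(\lambda)$ be the set of finite limit points $(a,T_1,\dots,T_\ell)$ of
$$\Big(\frac u{|u|},\frac{m_1(\lambda',u)}{|u|^\ell},\dots,\frac{m_\ell(\lambda',u)}{|u|^\ell}\Big)\quad\text{as }(\lambda',u)\to(\lambda,0),\ \lambda'\in\Lambda,\ u\ne0 .$$
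This semialgebraic set does not depend on the activation or the data. With $\inf\varnothing=+\infty$, put
$$\gamma_k(\lambda)=\inf\{Q_\ell(\xi,T)+\bar g_k(\lambda,a):(a,T)\in\mathcal C(\lambda),\ \xi\text{ arbitrary}\}.$$

**Theorem 3.** *Let $g$ vanish to finite order $k\ge3$. Every resonant $\lambda$ gives a saddle. For nonresonant $\lambda$, the following hold.*

1. *If $A(\lambda)\ge k$, or if $g_k$ takes both signs and $A(\lambda)\ge\lfloor k/2\rfloor$, then $\lambda\notin\mathcal M$.*
2. *If $2A(\lambda)+2<k$ and $\underline\theta$ is $(A(\lambda)+1)$-regular, then $\lambda\in\mathcal M$.*
3. *Let $k=2\ell$ and let $\underline\theta$ be $\ell$-regular. Then $\lambda\in\mathcal M$ if $\gamma_k(\lambda)>0$, and $\lambda\notin\mathcal M$ if $\gamma_k(\lambda)<0$.*
4. *In the setting of part 3, let $d=1$, $g_k(u)=qu^k$ and $P=\min\{Q_\ell:T_\ell=1\}$. Then $\lambda\in\mathcal M$ if and only if*
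$$q\,m_{2\ell}(\lambda,\tau)+P\,m_\ell(\lambda,\tau)^2>0$$
*for all nonzero $\tau\in\mathbb R^N$ with $m_1(\lambda,\tau)=\dots=m_{\ell-1}(\lambda,\tau)=0$.*

*In particular, if $k$ is odd and $\underline\theta$ is $\frac{k-1}2$-regular, then in every dimension*
$$\mathcal M=\{\lambda\notin\Lambda_{\rm res}:A(\lambda)<(k-1)/2\}.\tag{3}$$
*If $k>2N$ and $\underline\theta$ is $N$-regular, then $\mathcal M=\Lambda\setminus\Lambda_{\rm res}$.*

For example, $(2,2,-\frac32,-\frac32)$ has $A=3$, while $(\frac92,\frac12,-2,-2)$ has $A=2$. For $k=7$, formula (3) makes the first a saddle and the second a local minimum, although their signs agree.

### 4.4 Analytic Activations

The activations in Theorem 1 are built for the set $U$. The next result concerns a fixed activation, such as tanh, sigmoid or softplus.

**Theorem 4.** *Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial.*

1. *Either $g$ has finite order at $0$, or every point of the plateau is a global minimum.*
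2. *Let $\ell\ge2$, $n\ge\binom{d+\ell}d$, $v\ne0$ and $w\ne0$. For almost every $X$ the following holds. Given any polynomial $G$ of degree at most $\ell$ with $G(0)=0$, $\nabla G(0)=0$ and $\nabla^2G(0)\succeq0$, there are labels for which $(v,w)$ is a nondegenerate $\ell$-regular minimum of the one-neuron network and $g=G+O(|u|^{\ell+1})$.*
3. *Let $N\ge4$, let $U_0\subset\Lambda_{\rm PD}$ be compact and symmetric, and let $E\subset\Lambda_{\rm PD}\setminus U_0$ be finite. There are data and a nondegenerate one-neuron minimum with $U_0\subseteq\mathcal M$ and $E\cap\mathcal M=\varnothing$.*

For instance, take $G(u)=\frac12u_2^2-cu_1^4$ on $\mathbb R^2$, with $c>0$. Then $q=-c$, and $P>0$ does not depend on $c$. Formula (2) gives
$$\mathcal M=\{\lambda\in\Lambda_{\rm PD}:\lambda_j(1-\lambda_j)>c/(P+3c)\text{ for all }j\}.$$
As $c$ grows, this simplex shrinks and disappears, while $H$ stays fixed.

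The table summarizes the pointwise results, under the hypotheses above. We make no pointwise claim in the listed exceptional cases.

| Case | Result | Points classified |
|---|---|---|
| $H\ne0$, corank one | Theorem 2 | all, unless $q=-P\ge0$ |
| $H\ne0$, higher corank | Theorem 2 | all except $\gamma=0$ |
| $H=0$, with $k$ odd or $d=1$ | Theorem 3 | all |
| $H=0$, with $k$ even and $d\ge2$ | Theorem 3 | all except $\gamma_k=0$ |

## 5 Proof Idea: A Perspective of Moment Cancellation

### 5.1 Weight Perturbation

Near the split point with coefficients $\lambda$, write the daughters as $(s\lambda_j'v,\,w+u_j)$ with $\lambda'\in\Lambda$. Then $(\xi,\lambda',u)$ are local coordinates, and the prediction changes by $e(\xi)+s\bar\psi(\lambda',u)$. The change in loss is exactly
$$\Delta L=\tfrac12\|e(\xi)+s\bar\psi(\lambda',u)\|^2+\langle\rho,e(\xi)\rangle+s\,\bar g(\lambda',u).\tag{4}$$
With one daughter, (4) describes the narrow network. The squared term penalizes the moments of $u$. The last term can produce descent if enough of those moments cancel.

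If a plateau point minimizes $L$ on an open ball, so does every plateau point in that ball. Hence **$\mathcal M$ is open**. To prove that $\lambda$ gives a saddle, it suffices to find saddles arbitrarily near it.

### 5.2 Proving Local Minima: Moments That Cannot Cancel

The alternation number counts how many moments can vanish together. All lemmas are proved in the appendix.

**Lemma 1.** *Let $\lambda$ be nonresonant and $\ell\ge1$. Consider the system $m_1(\lambda,\tau)=\dots=m_\ell(\lambda,\tau)=0$ for $\tau\in\mathbb R^N$.*

1. *Every nonzero solution has at least $\ell+1$ distinct nonzero entries.*
2. *A nonzero solution exists if and only if $\ell\le A(\lambda)$.*
3. *If $\ell>A(\lambda)$, then on each bounded subset of $(\mathbb R^d)^N$ we have $\sum_{p=1}^\ell|m_p(\lambda',u)|^2\ge c|u|^{2\ell}$, for some $c>0$ and all $\lambda'$ near $\lambda$.*

We also need a signed estimate. Put $\epsilon=1$ on $\Lambda_{\rm PD}$ and $\epsilon=-1$ on $\Lambda_{\rm ND}$. For centered $u$ and $p\in\{2,4\}$,
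$$\epsilon\sum_j\lambda_j|u_j|^p\ge c|u|^p,\tag{5}$$
with $c>0$ locally uniform in $\lambda$. This is clear on $\Lambda_{\rm PD}$. On $\Lambda_{\rm ND}$, let $\lambda_1=1+S$ be the positive entry. Then $\lambda_1u_1=\sum_{j>1}|\lambda_j|u_j$, and Jensen's inequality gives
$$\lambda_1|u_1|^p\le\Big(\frac S{1+S}\Big)^{p-1}\sum_{j>1}|\lambda_j||u_j|^p,$$
which implies (5).

### 5.3 Proving Saddles: Cancelling the Low Moments

The next lemma finds descent by placing the daughters on a line.

**Lemma 2.** *Let $\lambda$ be nonresonant and $k\ge3$. If there are directions $a_+,a_-$ with $g(ta_\pm)=\pm t^k+o(t^k)$ and $A(\lambda)\ge\lfloor k/2\rfloor$, then $\lambda\notin\mathcal M$. If $A(\lambda)\ge k$, one of the two directions suffices.*

The following lemma handles points that lie exactly on a threshold. Let
$$Z_\ell=\{(\lambda,\tau)\in\Lambda\times\mathbb R^N:m_1=\dots=m_\ell=0\}.$$

**Lemma 3.** *Let $\ell\ge1$ and $\Psi=qm_{2\ell+2}+Pm_{\ell+1}^2$ with $q\ne0$. Suppose $\Psi$ vanishes at $(\lambda,\tau)\in Z_\ell$, where $\lambda$ is nonresonant and $\tau\ne0$. Then $\Psi$ takes negative values on $Z_\ell$ arbitrarily near $(\lambda,\tau)$, unless $\ell=1$ and $q=-P>0$.*

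## 6 Proof of Theorems

### 6.1 Proof of Theorem 1

**Part I: necessity.** The set $\mathcal M$ is open, and it is symmetric because the daughters can be permuted. The inclusions in the first two rows are the known classification.

For the third row, suppose $\sum_{j\in S}\lambda_j=0$ for a nonempty, necessarily proper, set $S$. Choose an arbitrarily small $a$ with $g(a)\ne0$. Put $u_j=a$ on $S$, $u_j=0$ elsewhere, and $\xi=0$. Perturb $\lambda$ so that $\sum_{j\in S}\lambda_j'=\alpha$. By (4),
$$\Delta L=\tfrac12\alpha^2\|\psi(a)\|^2+\alpha g(a),$$
which is negative for small $\alpha$ of the appropriate sign.

**Part II: sufficiency.** We encode the desired saddle set in a smooth curve.

**Lemma 4.** *Let $C\subseteq\Lambda$ be closed and symmetric. There are smooth maps $F:\mathbb R\to\mathbb R^{2N^3}$ and $h:\mathbb R\to\mathbb R$, vanishing to infinite order at $0$, with these properties.*

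1. *If $\lambda\in C$, there are $(\lambda',u)$ arbitrarily near $(\lambda,0)$ with $m_1=0$, $\bar F=0$ and $\bar h<0$.*
2. *If $\lambda\notin C$, then $|\bar h|\le\frac14\|\bar F\|$ near $(\lambda,0)$.*
3. *If $\lambda\notin C\cup\Lambda_{\rm res}$, then $|\bar h|\le\frac14\|\bar F\|^2$ near $(\lambda,0)$.*

Apply the lemma with $C=\Lambda\setminus U$. For $d=1$, any smooth germs $\varphi_1,\dots,\varphi_n$ can serve as the coordinates of $\phi(1+u)$: take inputs $1,\dots,n$, and set $\sigma(t)=\varphi_i(t/i-1)$ near $t=i$. The germ of $\phi$ at $-1$ can be prescribed independently, using $\sigma$ near the negative integers. The labels can be chosen to give any residual. All narrow output weights below equal $1$.

*Third row.* Take
$$\phi(1+u)=(1,u,F(u),h(u)),\qquad\rho=(0,\dots,0,1).$$
Then $g=h$, so $H=0$. Since $C\supseteq\Lambda_{\rm res}\ne\varnothing$, property 1 shows that the parent is locally effective. Equation (4) becomes
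$$\Delta L=\tfrac12(s-1)^2+\tfrac12s^2\big(m_1^2+\|\bar F\|^2+\bar h^2\big)+s\bar h.\tag{6}$$
The narrow Hessian is the identity. For $\lambda\in U$, property 3 gives $\Delta L\ge0$ nearby. For $\lambda\in C$, property 1 with $s=1$ gives $\Delta L=\frac12\bar h^2+\bar h<0$ arbitrarily nearby. Thus $\mathcal M=U$.

*First and second rows.* Take $d=2$ and $w=(1,1)$, and write a displacement as $(u,z)$. Put the preceding $n$ inputs on the first axis. Add the inputs $(0,n+1)$ and $(0,n+2)$, with features $z$ and $z^2$ and residuals $0$ and $\epsilon/4$. Here $\epsilon=1$ for the first row and $\epsilon=-1$ for the second.

Then $H=\mathrm{diag}(0,\epsilon/2)$, and the narrow Hessian is $\mathrm{diag}(1,1,1+\epsilon/2)$. The right side of (6) gains the term
$$\tfrac12s^2\big(m_1(\lambda',z)^2+m_2(\lambda',z)^2\big)+\tfrac14\epsilon s\,m_2(\lambda',z).$$
Near $\lambda\in U$, applying (5) to the centered values $z_j-m_1$ gives $\epsilon(m_2-m_1^2)\ge0$. The added term is therefore nonnegative for $s\ge\frac12$. It vanishes at $z=0$, so again $\mathcal M=U$.

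*Fourth row.* Take $d=1$, a parent at $1$ and a second neuron at $-1$, with
$$\phi(1+u)=(1,u,F(u),h(u),0,0),\qquad\phi(-1+z)=(0,0,0,z,1,z^2),$$
and $\rho=(0,\dots,0,-\frac14)$. Then $g=0$ near $0$, and the parent is not locally constant. If $\alpha$ is the output weight of the second neuron,
$$\Delta L=\tfrac12\Big[(s-1)^2+s^2m_1^2+s^2\|\bar F\|^2+(s\bar h+\alpha z)^2+(\alpha-1)^2+\alpha^2z^4\Big]-\tfrac14\alpha z^2 .$$
The narrow Hessian in $(s,u,\alpha,z)$ is $\mathrm{diag}(1,1,1,\frac12)$. Near $\lambda\in U$, property 2 gives
$$\tfrac12s^2\|\bar F\|^2+\tfrac12(s\bar h+\alpha z)^2\ge8(s\bar h)^2+\tfrac12(s\bar h+\alpha z)^2\ge\tfrac8{17}\alpha^2z^2,$$
so $\Delta L\ge0$ for $\alpha$ near $1$. For $\lambda\in C$, use property 1 with $s=\alpha=1$ and $z=-\bar h$. This gives $\Delta L=\frac12\bar h^4-\frac14\bar h^2<0$. ∎

### 6.2 Proof of Theorem 2

Suppose $D^3g[a,a,a]\ne0$ for some $a\in K$. Suitable multiples of $a$ satisfy Lemma 2 with $k=3$. Since $A(\lambda)\ge1$, every nonresonant point is a saddle. Resonant points are saddles by Theorem 1. From now on, assume that $D^3g$ vanishes on $K$ and $\underline\theta$ is nondegenerate.

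**Part 1.** Write $u_j=z+a_j+\eta_j$, where $z=m_1(\lambda',u)$ and where $a\in K^N$ and $\eta\in(K^\perp)^N$ are centered for $\lambda'$. Put
$$T=m_2(\lambda',a),\qquad b_j=b(a_ja_j^\top),\qquad t^4=|a|^4+|\eta|^2+|z|^2+|\xi|^2 .$$
Uniformly for $\lambda'$ near $\lambda$, Taylor's formula gives
$$e(\xi)+s\bar\psi=J\xi+D\psi[z]+\tfrac12D^2\psi[T]+O(t^3)$$
and
$$\begin{aligned}g(u_j)&=\tfrac12(z+\eta_j)^\top H(z+\eta_j)+\langle b_j,z+\eta_j\rangle+\tfrac1{24}D^4g[a_j^{\otimes4}]+o(t^4)\\&=\tfrac12(z+\eta_j+H^+b_j)^\top H(z+\eta_j+H^+b_j)+q(a_j)+o(t^4).\end{aligned}$$
The vectors $z+\eta_j+H^+b_j$ have weighted mean $z+H^+b(T)$. Their centered parts are $\tilde\eta_j=\eta_j+H^+(b_j-b(T))\in K^\perp$.

Let $\zeta$ be $(\xi,z)$ minus the minimizer in (1), which is linear in $T$. Let $\mathcal H\succ0$ be the narrow Hessian in the coordinates $(\xi,z)$. Substituting in (4) yields
$$\Delta L=\Phi_{\lambda'}(a)+\tfrac12\zeta^\top\mathcal H\zeta+\tfrac12\sum_j\lambda_j'\tilde\eta_j^\top H\tilde\eta_j+o(t^4).\tag{7}$$
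Both changes of variables are shifts of size $O(|a|^2)$. Hence $t^4$ is comparable to $|a|^4+|\zeta|^2+|\tilde\eta|^2$. Applying (5) to $(\epsilon H)^{1/2}\tilde\eta_j$ bounds the sum in (7) below by $c|\tilde\eta|^2$.

If $\gamma(\lambda)>0$, compactness gives $\Phi_{\lambda'}(a)\ge c|a|^4$ for $\lambda'$ near $\lambda$. Then $\Delta L\ge0$ near the split point.

If $\gamma(\lambda)<0$, take $\lambda'=\lambda$, $\zeta=0$ and $\tilde\eta=0$, and let $a$ be a small multiple of a minimizer. Then $\Delta L<0$.

By (5) with $p=4$, replacing $q$ by $q+c|a|^4$ makes $\gamma(\lambda)$ strictly monotone in $c$. The zero sets of $\gamma$ for different $c$ are thus disjoint, and only countably many can have positive measure. This proves the remark after the theorem.

**Part 2.** Here $\Phi_\lambda=qm_4+Pm_2^2$. If $q=0$, then $P\ne0$ by assumption, and $\gamma$ never vanishes by (5). If $q\ne0$ and $\gamma(\lambda)=0$, Lemma 3 gives $\gamma(\lambda')<0$ for $\lambda'$ arbitrarily near $\lambda$. Hence $\lambda\notin\mathcal M$, which proves the first assertion.

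For formula (2), we use the following bound.

**Lemma 5.** *Let $\lambda\in\Lambda_{\rm PD}\cup\Lambda_{\rm ND}$ and $\kappa_0(p)=\frac1{p(1-p)}-3$. For centered $\tau\in\mathbb R^N\setminus\{0\}$, the ratio $\kappa=m_4/m_2^2$ satisfies*
$$0<\epsilon\kappa\le\max_j\epsilon\kappa_0(\lambda_j).$$
*Each value $\kappa_0(\lambda_j)$ is attained.*

The condition $\gamma(\lambda)>0$ says that $P+q\kappa>0$ for every attained $\kappa$. Let $P>0$. If $\epsilon q\ge0$, this condition and the inequalities in (2) always hold. If $\epsilon q<0$, the smallest value of $P+q\kappa$ is $\min_j(P+q\kappa_0(\lambda_j))$. This proves (2).

**Part 3.** In (1), $Q_2$ is positive definite and the other term is nonnegative. So $P$ is positive definite. If $q\ge0$, then $\gamma>0$ on $\Lambda_{\rm PD}$, because $m_2(\lambda,a)\ne0$ for $a\ne0$.

Suppose instead that $q(a_0)<0$. Take $a_1=(1-\lambda_1)a_0$ and $a_j=-\lambda_1a_0$ for $j>1$. Then $\Phi_\lambda(a)$ is a positive multiple of $q(a_0)\kappa_0(\lambda_1)+P(a_0a_0^\top)$. This is negative for small $\lambda_1>0$. ∎

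### 6.3 Proof of Theorem 3

The parent is locally effective, so resonant points are saddles by Theorem 1. Part 1 is Lemma 2.

For $\ell\ge1$, let $\omega^2=|\xi|^2+\sum_{p=1}^\ell|m_p(\lambda',u)|^2$. Taylor's formula gives
$$e(\xi)+s\bar\psi=J\xi+\sum_{p=1}^\ell\tfrac1{p!}D^p\psi[m_p]+O(\omega^2+|u|^{\ell+1}).$$
Therefore, uniformly for $\lambda'$ near $\lambda$,
$$\Delta L=Q_\ell(\xi,m_1,\dots,m_\ell)+s\,\bar g(\lambda',u)+o(\omega^2+|u|^{2\ell}).\tag{8}$$

**Part 2.** Take $\ell=A(\lambda)+1$. Lemma 1 gives $\omega^2\ge c|u|^{2\ell}$. Since $k>2\ell$, we have $\bar g=O(|u|^k)=o(\omega^2)$. Regularity and (8) give $\Delta L\ge0$ nearby. Parts 1 and 2 imply the last two assertions of the theorem, since a nonzero form of odd degree takes both signs and $A(\lambda)\le N-1$.

**Part 3.** Suppose $\gamma_k(\lambda)<0$. Choose $(a,T)\in\mathcal C(\lambda)$ and $\xi_*$ giving a negative value. Take a sequence $(\lambda',u)$ that defines $(a,T)$, and put $\xi=|u|^\ell\xi_*$. By (8), $\Delta L/|u|^k$ converges to that negative value. So $\lambda\notin\mathcal M$.

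Conversely, suppose $\lambda\notin\mathcal M$, and take a sequence converging to the split point with $\Delta L<0$. By (8) and regularity, eventually $u\ne0$ and $\omega=O(|u|^\ell)$. Along a subsequence, $u/|u|$, $\xi/|u|^\ell$ and all $m_p/|u|^\ell$ converge. Dividing (8) by $|u|^k$ gives $\gamma_k(\lambda)\le0$.

**Part 4.** For $d=1$, we claim that
$$\mathcal C(\lambda)=\{(\tau,T):|\tau|=1,\ (\lambda,\tau)\in Z_{\ell-1},\ T_\ell=m_\ell(\lambda,\tau)\}.$$
The inclusion $\subseteq$ follows from homogeneity. For the converse, such a $\tau$ has at least $\ell$ distinct entries by Lemma 1. The Vandermonde matrix $(\tau_j^p)_{0\le p<\ell}$ therefore has rank $\ell$. Given $T_1,\dots,T_{\ell-1}$, we can choose $\lambda'=\lambda+O(t)$ in $\Lambda$ with $m_p(\lambda',\tau)=t^{\ell-p}T_p$ for $1\le p<\ell$. Taking $u=t\tau$ and $t\downarrow0$ proves the claim.

Thus $\gamma_k(\lambda)$ is the minimum of $qm_{2\ell}+Pm_\ell^2$ over these unit vectors $\tau$, with $q\ne0$ and $P>0$. If the minimum is zero, Lemma 3 with $\ell-1$ in place of $\ell$ gives nonresonant $\lambda'$ arbitrarily near $\lambda$ with $\gamma_k(\lambda')<0$. Hence $\lambda\in\mathcal M$ exactly when $\gamma_k(\lambda)>0$. ∎

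### 6.4 Proof of Theorem 4

**Part 1.** If $g$ has infinite order, it vanishes on $\mathbb R^d$ by analyticity. Then $\rho$ is orthogonal to every $\phi(w')$. Every change of parameters therefore gives $\Delta L=\frac12\|\Delta\hat y\|^2\ge0$.

**Part 2.** We first show that the functions $x^\alpha\sigma^{(|\alpha|)}(w^\top x)$, $|\alpha|\le\ell$, are linearly independent. A nontrivial relation has the form $\sum_pR_p(x)\sigma^{(p)}(w^\top x)=0$, with $R_p$ homogeneous of degree $p$. Choose $x$ with $w^\top x=1$ and not all $R_p(x)$ zero. Restricting to the line through $x$ gives
$$\sum_pR_p(x)\,t^p\sigma^{(p)}(t)=0.$$
So the $i$-th Taylor coefficient of $\sigma$ vanishes unless $\sum_pR_p(x)\,i(i-1)\cdots(i-p+1)=0$. This nonzero polynomial in $i$ has finitely many roots. Hence $\sigma$ is a polynomial, a contradiction.

It follows that the vectors $\partial^\alpha\phi(w)$, $|\alpha|\le\ell$, are independent for some $X$. By analyticity of a nonzero minor, they are independent for almost every $X$. We can then choose the labels so that $\rho\perp\phi(w)$ and $g$ has Taylor polynomial $G$. For one neuron, $J=v\phi(w)$ and $B=0$, so $Q_\ell$ is positive definite. Since $H\succeq0$, the narrow Hessian is positive definite too.

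**Part 3.** We may assume $E\ne\varnothing$.

*Step 1: forms that single out one point.* Fix $\mu\in E$. In $K_\mu=\mathbb R^N/\mathbb R(1,\dots,1)$, let $f_j$ be the class of the $j$-th unit vector divided by $\mu_j$. Up to scale, the only linear relation among the $f_j$ is $\sum_j\mu_jf_j=0$. The tensors $f_j^{\otimes2}$ are linearly independent.

Let $q_0(a)$ be the sum of $(a_i-a_j)^2(a_{i'}-a_{j'})^2$ over distinct coordinate indices $i,j,i',j'$. Since $N\ge4$, it vanishes exactly when $N-1$ coordinates agree, that is, on the lines $\mathbb Rf_j$. Let $P_0$ be the squared distance to the line spanned by $\sum_j\mu_jf_j^{\otimes2}$.

Suppose $\bar q_0+P_0(m_2)=0$ at $\lambda\in\Lambda_{\rm PD}$ and a nonzero centered configuration $a\in K_\mu^N$. Then all its points lie on the $N$ lines, and $m_2=c\sum_j\mu_jf_j^{\otimes2}$ with $c>0$. Every line must therefore contain a nonzero point. After a permutation,
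$$a_j=t_jf_j,\qquad\lambda_jt_j^2=c\mu_j,\qquad\lambda_jt_j=c'\mu_j .$$
So the $t_j$ are equal and $\lambda=\mu$. Conversely, the form vanishes at $\lambda=\mu$, $a_j=f_j$.

By compactness, replacing $q_0$ by $q_0-\delta|a|^4$ for small $\delta>0$ gives $\gamma>0$ on $U_0$ and $\gamma(\mu)<0$. Now sum these forms over $K=\bigoplus_{\mu\in E}K_\mu$, applying each $P_0$ to its diagonal block. We obtain a quartic form $q_*$ and a quadratic form $P_*\succeq0$ for which $\gamma>0$ on $U_0$ and $\gamma<0$ on $E$. These inequalities survive small changes of $P_*$.

*Step 2: realization.* Let $\mathbb R^d=K\oplus K'$, with $\dim K'=\dim\mathrm{Sym}^2K$, and fix $X$ as in part 2 with $\ell=4$. The quadratic form
$$W(\eta)=\min_{\xi,z}\big\{Q_1(\xi,z)+\tfrac12|z_{K'}+\eta|^2\big\}$$
is positive definite on $K'$. Choose a linear map $b_*:\mathrm{Sym}^2K\to K'$ with $W\circ b_*=P_*$. Apply part 2 to
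$$G(a,\eta)=\tfrac12|\eta+Rb_*(aa^\top)|^2+R^2q_*(a).$$
The forms in Theorem 2 satisfy $q=R^2q_*$ and, by (1), $P/R^2\to P_*$ as $R\to\infty$. For large $R$, Theorem 2 gives the claim. ∎

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 1

**Part 1.** Merge equal entries of $\tau$. The merged weights are nonzero by nonresonance. For at most $\ell$ distinct nonzero values $t$, the vectors $(t,\dots,t^\ell)$ are independent. So at least $\ell+1$ values are needed.

**Part 2.** We use the following fact. A nonzero compactly supported step function that is orthogonal to all polynomials of degree less than $\ell$ has at least $\ell$ sign changes. Otherwise, a polynomial with roots at its sign changes would have nonzero inner product with it.

Let $\nu=\sum_j\lambda_j\delta_{\tau_j}-\delta_0$ and $V(t)=\nu((-\infty,t])$. Integration by parts gives $m_p=-p\int V(t)t^{p-1}dt$. If $\tau\ne0$, then $V\ne0$, and its successive nonzero values are partial sums of an ordering of $-1,\lambda_1,\dots,\lambda_N$. A nonzero solution therefore forces $A(\lambda)\ge\ell$.

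For the converse, we claim that for any nonzero numbers $S_0,\dots,S_\ell$ of alternating signs, there are nodes $0=t_0<\dots<t_{\ell+1}=1$ such that
$$V=\sum_iS_i\mathbf 1_{[t_i,t_{i+1})}$$
is orthogonal to all polynomials of degree less than $\ell$. Normalize $S_0=1$. The admissible vectors $S$ form a convex set, so it suffices to show that those admitting nodes form a nonempty, open and relatively closed subset.

- *Nonempty.* Fix any nodes. The $\ell$ homogeneous linear conditions on $\ell+1$ values have a nonzero solution. By the fact above, it alternates strictly.
- *Open.* The Jacobian of $(\int Vt^p\,dt)_{0\le p<\ell}$ in $(t_1,\dots,t_\ell)$ has entries $(S_{i-1}-S_i)t_i^p$. It is invertible, so the implicit function theorem applies.
- *Closed.* If the vectors $S$ converge to an admissible vector, pass to a subsequence along which the nodes converge. The limiting step function is nonzero and satisfies the conditions. It has $\ell$ sign changes, so no interval has collapsed.

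Now let $A(\lambda)\ge\ell$. Select $\ell+1$ alternating partial sums of some ordering. They divide the ordering into $\ell+2$ consecutive blocks. Place these blocks at the nodes supplied by the claim. The resulting measure annihilates all polynomials of degree at most $\ell$. Translating it so that the weight $-1$ lies at $0$ gives a nonzero solution.

**Part 3.** Apply part 2 to each coordinate of $u$. It shows that $\sum_{p=1}^\ell|m_p(\lambda,u)|^2$ is positive on the unit sphere. By compactness, it is uniformly positive there for $\lambda'$ near $\lambda$. Homogeneity of each $m_p$ gives the bound on bounded sets. ∎

### A.2 Proof of Lemmas 2 and 3

**A multiplier rule.** Let $(\lambda,\tau)\in Z_\ell$, with $\lambda$ nonresonant and $\tau\ne0$. By Lemma 1, the constraints $m_0=1$ and $m_1=\dots=m_\ell=0$ have independent derivatives in $\lambda$. Suppose a polynomial $\Psi$ in the moments has a local minimum on $Z_\ell$ at this point. Lagrange multipliers give a polynomial
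$$R(t)=\sum_p\frac{\partial\Psi}{\partial m_p}\,t^p+(\text{terms of degree at most }\ell)$$
with $R(\tau_j)=0$ and $\lambda_jR'(\tau_j)=0$ for all $j$. Thus $R$ and $R'$ have at least $\ell+1$ distinct common real roots.

**Lemma 2.** Put $\ell=\lfloor k/2\rfloor$. For $(\lambda',\tau)\in Z_\ell$, take $\xi=0$ and $u_j=t\tau_ja_\pm$. Then $\bar\psi=O(t^{\ell+1})$ and $2\ell+2>k$. So (4) gives
$$\Delta L=\pm m_k(\lambda',\tau)t^k+o(t^k).\tag{9}$$

If $A(\lambda)\ge\ell$, choose $(\lambda,\tau)\in Z_\ell$ with $\tau\ne0$. The moment $m_k$ cannot vanish identically on $Z_\ell$ near this point. Otherwise, the multiplier rule would give a polynomial of degree $k$ with $\ell+1$ double roots. Choosing the sign in (9) gives saddles $\lambda'$ arbitrarily near $\lambda$.

If $A(\lambda)\ge k$, choose $(\lambda,\tau)\in Z_k$ with $\tau\ne0$. The linear map $\lambda'\mapsto(m_0,\dots,m_k)(\lambda',\tau)$ is onto, by Lemma 1. An arbitrarily small change of $\lambda$ therefore gives $m_k$ either sign while fixing the lower moments. One direction in (9) then suffices. ∎

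**Lemma 3.** Suppose $\Psi\ge0$ on $Z_\ell$ near $(\lambda,\tau)$. The multiplier rule gives
$$qt^{2\ell+2}+2Pm_{\ell+1}t^{\ell+1}+(\text{terms of degree at most }\ell)=qS(t)^2,$$
where $S$ is monic and its $\ell+1$ distinct real roots are the values of $\tau$. Comparing the coefficients of $t^{2\ell+1},\dots,t^{\ell+2}$ shows that $S=t^{\ell+1}-c$. This has at most two real roots, so $\ell=1$.

Now $\tau_j=\pm\sqrt c$ and $m_2=c>0$. The coefficient of $t^2$ gives $P=-q$. Since $\tau$ is centered, each of its two values carries total weight $\frac12$. Change these weights to $p$ and $1-p$, with $p\ne\frac12$ close to $\frac12$, and change the values to $2(1-p)\sqrt c$ and $-2p\sqrt c$. Then
$$\Psi=qm_2^2\Big(\frac1{p(1-p)}-4\Big),$$
and the bracket is positive. Hence $q>0$, which is the excluded case. ∎

### A.3 Proof of Lemma 4

If $C=\varnothing$, take $F=0$ and $h=0$. Otherwise, choose $\mu^i\in\Lambda$, $i\ge1$, with nonzero entries and $\mathrm{dist}(\mu^i,C)\le1/i$, such that every point of $C$ is a subsequential limit.

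Choose $p^i\in\mathbb R^N$ with distinct nonzero entries and $\sum_l\mu_l^ip_l^i=0$. This is possible because that hyperplane is none of the hyperplanes $p_l=0$ or $p_l=p_{l'}$. Rescale so that all the $p_l^i$ are distinct and $p^i\to0$. Choose smooth bumps $\beta_{i,l}:\mathbb R\to[0,1]$ with $\beta_{i,l}(p_l^i)=1$, whose supports are compact, pairwise disjoint and avoid $0$.

**Step 1: detecting one coefficient vector.** Let $f_i$ be the vector function with components
$$\beta_{i,l}^{\,e}/\mu_l^i-\beta_{i,1}/\mu_1^i,\qquad1\le l\le N,\quad1\le e\le2N.$$
Put $E_{l,e}=\sum_j\lambda_j'\beta_{i,l}(u_j)^e/\mu_l^i$, so that $\bar f_i$ has components $E_{l,e}-E_{1,1}$. We claim that for some constant $c_i$,
$$\max_{l,e}|E_{l,e}|\le c_i\|\bar f_i(\lambda',u)\|\quad\text{for all }u,\text{ whenever }\mathrm{dist}(\lambda',C)>2/i.\tag{10}$$

If not, there is a sequence of such $(\lambda',u)$ along which $E_{1,1}\ne0$ and every ratio $E_{l,e}/E_{1,1}$ tends to $1$. Eventually each of the $N$ supports contains some $u_j$, and hence exactly one. Since $C$ is symmetric, we may permute the daughters so that $u_l$ lies in the $l$-th support. Then
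$$\beta_{i,l}(u_l)=E_{l,2}/E_{l,1}\to1,\qquad\lambda_l'/E_{1,1}\to\mu_l^i.$$
Summing over $l$ gives $E_{1,1}\to1$, so $\lambda'\to\mu^i$. This contradicts $\mathrm{dist}(\lambda',C)>2/i$ and proves (10).

**Step 2: combining the detectors.** Define
$$F=\sum_i\varepsilon_i\,(1,i^{-1},\dots,i^{-(N-1)})\otimes f_i,$$
where $\varepsilon_i>0$ makes the $C^i$ norm of the $i$-th term at most $2^{-i}$. Then $F$ is smooth and vanishes to infinite order at $0$.

Call $i$ *active* if some $u_j$ lies in the support of some $\beta_{i,l}$. At most $N$ indices are active. For active $i$, consider the polynomial $\prod_{i'}(t-1/i')$, taken over the other active indices. The sum of the moduli of its coefficients is at most $2^{N-1}$. Its value at $1/i$ has modulus at least $(i(i+1))^{-(N-1)}$.

Pairing the first tensor factor of $\bar F$ with these coefficients removes all terms except the $i$-th. Hence $\|\bar f_i\|\le c_i'\|\bar F\|$, with $c_i'$ independent of $(\lambda',u)$. Put $\tau^i=(\beta_{i,1}(u_j))_j\in[0,1]^N$. Together with (10), this gives constants $D_i\ge1$ such that
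$$|m_e(\lambda',\tau^i)|\le D_i\|\bar F(\lambda',u)\|\quad\text{for }1\le e\le2N,\text{ whenever }\mathrm{dist}(\lambda',C)>2/i.\tag{11}$$
For inactive $i$, the left side is zero.

Finally, define
$$h=-\sum_i\delta_i\,\beta_{i,1}^{2N}/\mu_1^i.$$
Choose $\delta_i>0$ so that the $i$-th term has $C^i$ norm at most $2^{-i}$ and $\delta_iD_i^2/|\mu_1^i|\le2^{-i}$. Then $h$ is smooth and vanishes to infinite order at $0$.

**Step 3: the three properties.** At $(\mu^i,p^i)$, only $i$ is active and every $E_{l,e}$ equals $1$. So $m_1=0$, $\bar F=0$ and $\bar h=-\delta_i$. This gives property 1.

Let $\lambda\notin C$ and let $i_0$ be large. In a small neighborhood of $(\lambda,0)$, all active indices are at least $i_0$, and $\mathrm{dist}(\lambda',C)>2/i_0$. There
$$|\bar h|\le\sum_{i\ge i_0}\frac{\delta_i}{|\mu_1^i|}\,|m_{2N}(\lambda',\tau^i)|.$$
By (11), this is at most $2^{1-i_0}\|\bar F\|$, which gives property 2.

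If $\lambda$ is also nonresonant, apply Lemma 1 with $\ell=N>A(\lambda)$. With constants $c,c'$ independent of $i$ and $i_0$,
$$|m_{2N}(\lambda',\tau^i)|\le c|\tau^i|^{2N}\le c'\sum_{e=1}^Nm_e(\lambda',\tau^i)^2\le c'ND_i^2\|\bar F\|^2 .$$
So $|\bar h|\le c'N2^{1-i_0}\|\bar F\|^2$. Taking $i_0$ large gives property 3. ∎

### A.4 Proof of Lemma 5

A nonzero centered vector with two values, of total weights $p$ and $1-p$, has values proportional to $1-p$ and $-p$. Direct computation gives $\kappa=\kappa_0(p)$. So each $\kappa_0(\lambda_j)$ is attained.

By (5) and homogeneity, $\kappa$ attains its maximum and minimum on the nonzero centered vectors. At either extremum, Lagrange multipliers show that all $\tau_j$ are roots of a cubic $t^3-\kappa m_2t-c$. Hence $\tau$ has two or three distinct values, and it suffices to bound $\kappa$ in these cases. Let $p=\min_j|\lambda_j|$. Then $\epsilon p$ is an entry of $\lambda$.

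*Two values.* On $\Lambda_{\rm PD}$, both total weights lie in $[p,1-p]$, so $1\le\kappa\le\kappa_0(p)$. On $\Lambda_{\rm ND}$, one total weight is at most $-p$, so
$$3<-\kappa\le3+\frac1{p(1+p)}=-\kappa_0(-p).$$

*Three values.* Call them $t_1,t_2,t_3$, with total weights $\mu_1,\mu_2,\mu_3$. The cubic gives $\sum_it_i=0$ and $\sum_it_i^2=2\kappa m_2$.

On $\Lambda_{\rm PD}$, we have $m_2\ge p\sum_it_i^2$ and $p\le\frac13$. Therefore $0<\kappa\le\frac1{2p}\le\kappa_0(p)$. The last inequality is equivalent to $(1-2p)(1-3p)\ge0$.

On $\Lambda_{\rm ND}$, let the first group contain the positive entry. Then $\mu_2,\mu_3\le-p$, and
$$-m_2=t_1^2+\sum_{i=2,3}|\mu_i|(t_i-t_1)^2\ge p\sum_i(t_i-t_1)^2\ge p\sum_it_i^2 .$$
Hence $0<-\kappa\le\frac1{2p}\le3+\frac1{p(1+p)}=-\kappa_0(-p)$. ∎
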